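# The Welfare Cost of Running a Smooth Peer-to-Peer Storage Market without an Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much welfare is lost when $K$ selfish peers trade divisible resources and no operator absorbs a surplus or covers a deficit. We assume that the peers' private surplus functions are smooth and strongly convex with known constants, that demand at price zero is bounded, and that nobody sells a resource for nothing. For large $K$ we construct a randomized scheme that is truthful in expectation. In every realization it is feasible, exactly budget balanced, and at least as good for each peer as the symmetric (no-trade) scheme. Its total expected loss is $O(1/K)$. We prove that this order is optimal, already in the four-parameter storage model of Maillé and Toka. Now suppose that, in this model, the parameter ranges keep prices away from the kinks of supply and demand, and that peers need only prefer joining the system to leaving it. Then the smallest loss lies between constant multiples of $\gamma^{2K}$ and $K^3\gamma^K$, for an explicit $\gamma<1/2$.

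*2020 Mathematics Subject Classification.* 68M14, 90C25, 91B03, 91B26.

*Key words and phrases.* budget balance, double auction, incentives, peer-to-peer storage, strongly convex function, truthfulness in expectation.

## 1. Introduction

Each user of a peer-to-peer (P2P) storage system both supplies and consumes disk space. Maillé and Toka [14] compared two ways of managing such a system. The *symmetric scheme* makes every peer supply what it consumes. It needs no operator, but it forgoes all gains from trade. The *pricing scheme* permits trade through an operator, who keeps the margin. Iiduka [11] gave distributed convex optimization algorithms for both schemes, motivated by networks that have no central authority and whose peers have private utility functions. Those algorithms presume that the peers enter their true functions.

We ask what such a network can achieve when peers may lie and all payments must stay among them. The Clarke–Groves mechanisms [3, 7] are truthful and efficient, but in general they cannot balance the budget [6, 10, 26], and voluntary participation forces a deficit [18]. Some welfare must therefore be given up, and the question is how much.

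Three lines of work address this question.

- *Exact balance by exclusion.* One may exclude a random agent and hand it the imbalance [5, 6]. This loses a fraction $1/K$ of the gains from trade; see [19] for lower bounds with finitely many alternatives. Prior-free truthful double auctions with $k$ efficient trades lose a fraction $O(1/k)$ for single units [15, 23], and $O(\sqrt{\log k/k})$ for boundedly many units per trader [24].
- *Efficiency with a small imbalance.* Rebates [1] can make the imbalance exponentially small in some assignment and cost-sharing problems [9, 16, 17], but not zero. See also [13] on the budget needed for efficient trade.
- *Bayesian equilibrium.* For unit traders with independent values, a relative loss of order $K^{-2}$ is attained in equilibrium and is optimal [21, 22]. This requires a common prior.

Our main contribution is to determine the loss for smooth markets in divisible resources, with no prior and with exact balance. The table gives the smallest worst-case *total* loss, for large $K$, among feasible and balanced schemes that are truthful in expectation.

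| Types | Each peer is guaranteed its symmetric-scheme utility | No such guarantee |
|---|---|---|
| Smooth class $\mathcal S$ of Section 2, with $\alpha<L$ | $\Theta(1/K)$ | $\Theta(1/K)$ |
| Storage model of [11, 14], parameters in a box | $\Theta(1/K)$ | between $c\gamma^{2K}$ and $CK^3\gamma^K$, under Assumption 5.1 |

Social welfare in the storage model is of order $K$, so $\Theta(1/K)$ is a relative loss of order $K^{-2}$. To our knowledge, this order was not previously attained by a prior-free scheme that is truthful, voluntary and exactly balanced. The comparison has limits: the auctions in [15, 23, 24] need no smoothness and are truthful for every outcome of their coins, whereas our schemes use smoothness and are truthful in expectation.

The first scheme starts from the exclusion idea of [5, 6], but in a large market it excludes nobody. Each peer receives its trade from a market in which some *other* peer is missing, and these lotteries are then coupled into one feasible allocation. Its incentives rest on maximization over a fixed set of lotteries, as in [4]. The second scheme builds on the classical fact that polynomial welfare functions permit balance [8, 12]. It approximates the welfare function by a sum of functions that each omit a peer, and realizes the gradient of the approximation as a lottery.

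Section 2 describes the model, and Section 3 poses the two problems. Sections 4 and 5 give the two schemes. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. Preliminaries

Let $\mathcal I:=\{1,\dots,K\}$. In the model of [11, 14], a peer has parameters $(a,b,\ell,h)$, where $\ell=p_{\min}$ and $h=p_{\max}$. At price $p\ge0$ it supplies $a(p-\ell)^+$ and demands $b(h-p)^+$. If it stores $c_s\ge0$ and offers $c_o\ge0$, its welfare is
$$h\bar c-\frac{\bar c^2}{2b}-\ell c_o-\frac{c_o^2}{2a},\qquad \bar c:=\min\{c_s,bh\}.$$
The parameters range over a box
$$\mathcal B:=[\underline a,\overline a]\times[\underline b,\overline b]\times[\underline\ell,\overline\ell]\times[\underline h,\overline h]$$
with nonempty interior, where $\underline a,\underline b>0$ and $0\le\underline\ell<\overline\ell<\underline h$.

A scheme fixes the *net trade* $z=c_s-c_o$, and the peer chooses the best pair $(c_s,c_o)$ with this difference. The symmetric scheme is $z=0$. Put
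$$s:=a+b,\qquad r:=\frac{a\ell+bh}{s},\qquad w^{\rm sym}:=\frac{ab(h-\ell)^2}{2s}.$$
The welfare under the symmetric scheme is $w^{\rm sym}$, and leaving the system gives zero. From now on we measure utility relative to the symmetric scheme. The peer's *surplus* at price $p\geq 0$ is then
$$S(p)=\frac a2\big[(p-\ell)^+\big]^2+\frac b2\big[(h-p)^+\big]^2-w^{\rm sym}.\tag{2.1}$$
This equals $s(p-r)^2/2$ on $[\ell,h]$. By conjugate duality, the peer's *valuation* of a net trade $z$ is $\min_{p\ge0}\{S(p)+pz\}$.

We now allow $m$ resources and general surplus functions. Call a differentiable $F\colon\mathbb R^m\to\mathbb R$ *inward* if $\partial_lF(p)\le0$ whenever $p\in\mathbb R^m_+$ and $p_l=0$. For a surplus function this says that the peer does not sell a resource whose price is zero.

Given $0<\alpha\le L$ and $R>0$, let $\mathcal S$ be the set of inward, $\alpha$-strongly convex functions $S\colon\mathbb R^m\to\mathbb R$ with $L$-Lipschitz gradient, $\|\nabla S(0)\|\le R$ and $\min S=0$. The valuation of type $S$ is
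$$v(z):=\min_{p\in\mathbb R^m_+}\{S(p)+\langle p,z\rangle\}.\tag{2.2}$$
Formula (2.1), read on all of $\mathbb R$, embeds $\mathcal B$ in $\mathcal S$ with $m=1$, $\alpha=\min\{\underline a,\underline b\}$, $L=\overline a+\overline b$ and $R=\overline b\,\overline h$.

The optimal gain from trade is
$$W:=\max\Big\{\sum_{i\in\mathcal I}v_i(z_i):\ \sum_{i\in\mathcal I}z_i\le0\Big\}.$$
Throughout, $c$, $C$, $K_0$ and the constants in $O(\cdot)$ are positive and depend only on $(m,\alpha,L,R)$ or on $\mathcal B$. The vector of ones is $\mathbf 1$.

## 3. Main Problems

A *scheme* assigns to each profile of reported types a lottery over trades $z_i$ and payments $\pi_i$. We assume that trades, valuations and payments have finite expectations. Let $u_i:=\mathbb E[v_i(z_i)-\pi_i]$ under truthful reports. We consider four properties.

- **(P1) Truthfulness.** Whatever the others report, no peer can increase its expected utility by a false report.
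- **(P2) Feasibility.** $\sum_i z_i\le0$ in every realization.
- **(P3) Balance.** $\sum_i\pi_i=0$ in every realization.
- **(P4) Symmetric guarantee.** A truthful peer has $v_i(z_i)-\pi_i\ge0$ in every realization.

The *loss* of a scheme is the supremum of $W-\sum_iu_i$ over all profiles.

**Problem 3.1.** *Minimize the loss subject to* (P1)–(P4).

**Problem 3.2.** *Minimize the loss subject to* (P1)–(P3).

The proofs rely on three elementary propositions.

**Proposition 3.1.**

(i) *The minimizer of a strongly convex inward function lies in $\mathbb R^m_+$. In particular $v(0)=0$ for every type.*

(ii) *Let $p_S(z)$ attain the minimum in* (2.2). *Then*
$$S(p)+\langle p,z\rangle-v(z)\ge\frac\alpha2\|p-p_S(z)\|^2\qquad(p\in\mathbb R^m_+).$$
*If $q\in\mathbb R^m_+$ and $z=-\nabla S(q)$, then $p_S(z)=q$.*

(iii) *$W=\min_p\sum_iS_i(p)$, and the minimizer $p^*$ satisfies $p^*\geq0$ and $\|p^*\|\le R/\alpha$.*

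*Proof.* At the minimizer over $\mathbb R^m_+$, each partial derivative is nonnegative, and it is zero if that coordinate is positive. Inwardness makes the remaining ones zero too, which proves (i). Part (ii) follows from strong convexity. For (iii), every feasible allocation has $\sum_iv_i(z_i)\le\sum_iS_i(p^*)$ by (ii). The trades $-\nabla S_i(p^*)$ sum to zero and give equality. Strong convexity bounds $p^*$. $\square$

**Proposition 3.2.** *Let $S\in\mathcal S$ and $0<\tau\le1/\alpha$, and put*
$$\hat S(p):=\min_{q\in\mathbb R^m}\Big\{S(q)+\frac{\|q-p\|^2}{2\tau}\Big\},\qquad \hat v(z):=v(z)-\frac\tau2\|z\|^2 .$$
*Then $\hat S$ is inward and $(\alpha/2)$-strongly convex, its gradient is $L$-Lipschitz, $\|\nabla\hat S(0)\|\le R$, and $\min\hat S=0$. For $p\ge0$,*
$$\hat S(p)=\max_{z'}\{\hat v(z')-\langle p,z'\rangle\}.$$
*The maximum is attained at $z=-\nabla\hat S(p)$. Moreover, $q:=p+\tau z$ satisfies $q\ge0$ and $z=-\nabla S(q)$.*

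*Proof.* The convexity, smoothness, gradient bound and minimum value are standard properties of the Moreau envelope [2]. So is the identity $\nabla\hat S(p)=(p-q)/\tau=\nabla S(q)$, where $q$ is the minimizer in the definition of $\hat S(p)$.

For $p\ge0$ the function minimized there is inward, so $q\ge0$. Hence $\hat S$ is inward. Finally,
$$\hat v(z')-\langle p,z'\rangle\le S(q)+\langle q-p,z'\rangle-\frac\tau2\|z'\|^2\le\hat S(p),$$
with equality at $z'=z$. $\square$

The next statement is the Shapley–Folkman argument [25] in lottery form; compare [20].

**Proposition 3.3.** *Suppose that $K$ finitely supported distributions on $\mathbb R^m$ have supports of diameter at most $\delta$. Then they have a coupling $(X_1,\dots,X_K)$ such that $\|\sum_iX_i-\mathbb E\sum_iX_i\|\le m\delta$ in every realization.*

*Proof.* Let the $i$th distribution have atoms $x_{ij}$. Consider the polytope of nonnegative arrays $(\mu_{ij})$ whose rows sum to one and for which $\sum_{i,j}\mu_{ij}x_{ij}$ is the given total mean. It is defined by $K+m$ equations. A vertex therefore has at most $K+m$ nonzero entries, so at most $m$ of its rows are not unit vectors.

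Write the array of given probabilities as a convex combination of vertices. Draw a vertex accordingly, and then draw each $X_i$ from row $i$. The marginals are correct. At most $m$ of the $X_i$ differ from their row means, each by at most $\delta$. $\square$

## 4. A Scheme with the Symmetric Guarantee

This section treats Problem 3.1 on $\mathcal S$. Define
$$Z:=R\Big(1+\frac{2L}\alpha\Big),\qquad \eta:=\frac{4Z}{(K-1)\alpha},\qquad P:=\frac{2R}\alpha+\eta,$$
$$\nu:=4mL\eta,\qquad \sigma:=\frac2K,\qquad \tau:=\frac{2}{(K-2)\alpha}+\frac{2\sqrt m\,\nu P}{\alpha}.$$
The numbers $\eta,\nu,\sigma,\tau$ are of order $1/K$. We take $K\geq3$ so large that $\sqrt m\,\nu\le Z$ and $\tau\le1/\alpha$. The tax $\tau$ will prevent deficits, and the reserve $\nu$ will absorb the error in Proposition 3.3.

For a nonempty $J\subset\mathcal I$ and $\nu'\in\{0,\nu\}$, put
$$G^{\nu'}(J):=\max\Big\{\sum_{i\in J}\hat v_i(z_i):\sum_{i\in J}z_i\le-\nu'\mathbf 1\Big\}=\min_p\Big\{\sum_{i\in J}\hat S_i(p)-\nu'\langle\mathbf 1,p\rangle\Big\}.\tag{4.1}$$
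The equality follows from Proposition 3.2, exactly as in Proposition 3.1(iii). The minimizing price $p$ is nonnegative. The trades $-\nabla\hat S_i(p)$ are optimal and sum to $-\nu'\mathbf 1$. Finally, let
$$H(J):=\max\{G^\nu(J)-\sigma,\ (1-\sigma)G^0(J)\}.$$

**Algorithm 4.1** (recoupled leave-one-out markets).

*Step 0.* For each $j$, let $J_j:=\mathcal I\setminus\{j\}$.

- If $G^\nu(J_j)-\sigma>(1-\sigma)G^0(J_j)$, call market $j$ *thick* and set $(\nu_j,\lambda_j):=(\nu,1)$.
- Otherwise call it *thin* and set $(\nu_j,\lambda_j):=(0,1-\sigma)$.

Let $p^j$ and $(z_i^j)_{i\ne j}$ be the price and trades in (4.1) for $J_j$ and $\nu_j$. Put $z^j_j:=0$ and $\omega_j:=\lambda_j/(K-1)$.

*Step 1.* Let $e:=\sum_j\omega_j-1$.

- If $e\le0$, choose $z=z^j$ with probability $\omega_j$ for each $j$, and $z=0$ otherwise.
- If $e>0$, choose $z=z^j$ with probability $\omega_j-e$ for each $j$. With the remaining probability $(K-1)e$, choose a *recoupled* allocation: apply Proposition 3.3 to the uniform distributions on $(z_i^j)_{j\ne i}$, $i\in\mathcal I$.

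*Step 2.* Compute
$$V_j:=\sum_{i\ne j}v_i(z_i^j),\qquad M_{ij}:=H(J_j)-H(J_j\setminus\{i\}),\qquad \Gamma_j:=\lambda_jV_j-\sum_{i\ne j}M_{ij},$$
$$\bar u_i:=\frac1{K-1}\Big(\sum_{j\ne i}M_{ij}+\Gamma_i\Big).$$
Peer $i$ pays
$$\pi_i:=v_i(z_i)-\frac{\bar u_i}{\sum_k\bar u_k}\sum_kv_k(z_k),$$
where the fraction is zero if its denominator is zero.

**Theorem 4.1.** *For $K\ge K_0$, Algorithm 4.1 satisfies* (P1)–(P4) *on $\mathcal S$, and its loss is at most $C/K$.*

Thus every peer is at least as well off as under the symmetric scheme, and no operator has to hold money. The scheme requires $O(K^2)$ minimizations of the form (4.1). Each is an instance of the problem solved in [11, Theorem 4.1].

*Proof.* **The lottery.** Let $n$ be the number of thin markets, so that $e=(1-\sigma n)/(K-1)$. If market $j$ is thick, then $\omega_j-e=\sigma n/(K-1)\geq0$. If it is thin, then $\omega_j-e=\sigma(n-1)/(K-1)\geq0$. The probabilities in Step 1 are therefore valid.

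In both cases of Step 1, peer $i$ receives $z_i^j$ with probability $\omega_j$ for each $j\ne i$, and receives $0$ otherwise. Hence
$$\mathbb E\sum_iv_i(z_i)=\sum_j\omega_jV_j=\sum_i\bar u_i.\tag{4.2}$$

**Feasibility.** Let $\hat p$ minimize $\sum_{i\in\mathcal I}\hat S_i$. Then $\hat p\geq 0$, $\|\hat p\|\le2R/\alpha$ and $\|\nabla\hat S_i(\hat p)\|\le Z$.

For $J=J_j$, the function minimized in (4.1) is $(K-1)\alpha/2$-strongly convex. Its gradient at $\hat p$ is $-\nabla\hat S_j(\hat p)-\nu'\mathbf 1$, which has norm at most $2Z$. For either value of $\nu'$, its minimizer is therefore within $\eta$ of $\hat p$ and has norm at most $P$. In particular,
$$\|p^j-\hat p\|\le\eta,\qquad \|z_i^j+\nabla\hat S_i(\hat p)\|\le L\eta\qquad(i\ne j).\tag{4.3}$$

Each $z^j$ is feasible. A recoupled allocation is used only if $n<K/2$. Its total trade has mean $-(K-n)\nu\mathbf 1/(K-1)\le-\nu\mathbf 1/2$. By (4.3), it deviates from this mean by at most $2mL\eta=\nu/2$. This proves (P2), and it shows that $\|\sum_iz_i\|=O(1/K)$ for recoupled allocations.

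**Thick and thin markets.** Write $G^0$ and $G^\nu$ for the values at $J_j$. Evaluating the minimum for $G^0$ at the price for $G^\nu$ gives
$$0\le G^0-G^\nu\le\sqrt m\,\nu P.$$
Also $G^0\ge0$.

If market $j$ is thick, then $\sigma G^0>\sigma$, so $G^\nu>\sigma+(1-\sigma)G^0>1$. Strong convexity gives $\hat S_i(p^j)\le\|z_i^j\|^2/\alpha$. Thus
$$V_j>1\quad\text{and}\quad\sum_{i\ne j}\|z_i^j\|^2\ge\alpha\qquad(j\text{ thick}).\tag{4.4}$$

If market $j$ is thin, then $G^0\le1+\sqrt m\,\nu P/\sigma=O(1)$. Since $V_j=G^0+\frac\tau2\sum_i\|z^j_i\|^2$, we get
$$0\le V_j=O(1)\qquad(j\text{ thin}).\tag{4.5}$$

**Loss.** By Proposition 3.2, $z_i^j=-\nabla S_i(q)$ with $q=p^j+\tau z_i^j\geq0$. By (4.3), $\|q-\hat p\|=O(1/K)$. Smoothness of $S_i$ yields
$$v_i(z_i^j)=S_i(q)+\langle q,z_i^j\rangle\ge S_i(\hat p)+\langle\hat p,z_i^j\rangle-O(K^{-2}).\tag{4.6}$$
Summing over $i\ne j$ gives $V_j\ge\sum_{i\ne j}S_i(\hat p)-O(1/K)$. Consequently,
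$$\frac1{K-1}\sum_jV_j\ge\sum_iS_i(\hat p)-O(1/K)\ge W-O(1/K).$$
By (4.5), replacing the weights $1/(K-1)$ by $\omega_j$ costs $O(\sigma)$. Therefore
$$\sum_j\omega_jV_j\ge W-O(1/K).\tag{4.7}$$

**Balance and the symmetric guarantee.** We have $M_{ij}\ge0$, because peer $i$ may be given the zero trade in either branch of $H(J_j)$.

We claim that $\Gamma_j\ge0$. Remove $\hat S_i$ from the function minimized in (4.1) for $J_j$ and $\nu_j$. What remains is $(K-2)\alpha/2$-strongly convex and has gradient $z_i^j$ at $p^j$. Hence
$$M_{ij}\le\lambda_j\big(G^{\nu_j}(J_j)-G^{\nu_j}(J_j\setminus\{i\})\big)\le\lambda_j\Big(\hat S_i(p^j)+\frac{\|z_i^j\|^2}{(K-2)\alpha}\Big).$$
Moreover,
$$\sum_{i\ne j}\hat S_i(p^j)=V_j-\frac\tau2\sum_{i\ne j}\|z_i^j\|^2+\nu_j\langle\mathbf 1,p^j\rangle .$$
The definition of $\tau$ now gives
$$\Gamma_j\ge\lambda_j\sqrt m\,P\Big(\frac\nu\alpha\sum_{i\ne j}\|z_i^j\|^2-\nu_j\Big)\ge0,$$
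where we used (4.4) for thick markets. Thus $\bar u_i\ge0$ for all $i$.

Next, the realized total $\sum_kv_k(z_k)$ is nonnegative. For $z=z^j$ this follows from (4.4) and (4.5). For a recoupled allocation, (4.6) shows that the total is at least $W-O(1/K)$. Some market is thick in that case, so $W>1$, and the total is positive for large $K$.

If $\sum_k\bar u_k=0$, then (4.2) shows that the realized total is always zero. In every case, the payment formula gives (P3) and (P4), and
$$\mathbb E\pi_i=\mathbb Ev_i(z_i)-\bar u_i.\tag{4.8}$$
So $u_i=\bar u_i$, and (4.2) and (4.7) bound the loss.

**Truthfulness.** Let peer $i$ report a valuation $v_i'$, and mark the resulting quantities with primes. By (4.8), its true expected utility is
$$\frac1{K-1}\sum_{j\ne i}\Big[H'(J_j)+\lambda_j'\,(v_i-v_i')(z_i'^{\,j})-H(J_j\setminus\{i\})\Big]+\frac{\Gamma_i}{K-1}.$$
Neither $H(J_j\setminus\{i\})$ nor $\Gamma_i$ depends on its report. The first two terms in the bracket add up to the true objective value of one of the options over which $H(J_j)$ maximizes. Their sum is therefore at most $H(J_j)$, with equality for the truthful report. This proves (P1). $\square$

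## 5. A Scheme with Exponentially Small Loss

We turn to Problem 3.2 on $\mathcal B$. The range of $r$ on $\mathcal B$ is $[\underline r,\overline r]$, where
$$\underline r:=\frac{\overline a\,\underline\ell+\underline b\,\underline h}{\overline a+\underline b},\qquad \overline r:=\frac{\underline a\,\overline\ell+\overline b\,\overline h}{\underline a+\overline b}.$$

**Assumption 5.1.** $\overline\ell<\underline r$ *and* $\overline r<\underline h$.

This keeps the market price away from the kinks of (2.1). Put $\underline s:=\underline a+\underline b$, $\overline s:=\overline a+\overline b$ and $\kappa:=\overline s/\underline s$. Define
$$d(y):=\frac{e^{-y\underline s}-e^{-y\overline s}}2,\qquad \gamma:=\max_{y\ge0}d(y)=\frac12\Big(1-\frac1\kappa\Big)\kappa^{-1/(\kappa-1)}<\frac12 .$$
For example, take the price ranges $[0,10]$ and $[90,100]$ of [11, Section 6], and restrict the slopes $a,b$ to $[1,5]$. Then $[\underline r,\overline r]=[15,85]$, Assumption 5.1 holds, and $\gamma<0.27$.

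**The quadratic model.** Put $t_i:=1/s_i$ and let $\theta_i:=(r_i,t_i)$ range over $\Theta:=[\underline r,\overline r]\times[1/\overline s,1/\underline s]$. Consider the valuations $q_{\theta_i}(z):=r_iz-t_iz^2/2$. With $B:=\sum_is_i$, their clearing price, efficient trades and optimal gain are
$$p^*=\frac1B\sum_is_ir_i,\qquad z_i^*=s_i(r_i-p^*),\qquad W=\frac12\sum_it_i(z_i^*)^2 .$$
For profiles from $\mathcal B$, Assumption 5.1 shows that these are also the true price, trades and gain. It also gives
$$v_i(z)=q_{\theta_i}(z)\quad\text{for }|z-z_i^*|\le\rho:=\underline s\min\{\underline r-\overline\ell,\ \underline h-\overline r\},\tag{5.1}$$
because $r_i-t_iz\in[\overline\ell,\underline h]$ for such $z$.

Let $W_{-i}$ and $p_{-i}$ be the gain and price without peer $i$. If the others jointly deliver $z$ units, their best quadratic welfare is
$$N_i(z):=W_{-i}-p_{-i}z-\frac{z^2}{2(B-s_i)}.$$
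Completing the square gives
$$q_{\theta_i}(z)+N_i(z)=W-\frac{(z-z_i^*)^2}{2\mu_i},\qquad \mu_i:=\Big(t_i+\frac1{B-s_i}\Big)^{-1}\in[\underline s/2,\overline s].\tag{5.2}$$
Here $z_i^*=\mu_i(r_i-p_{-i})$. It follows that $\partial_{r_i}W=z_i^*$ and $\partial_{t_i}W=-(z_i^*)^2/2$, and that the Hessian of $W$ in $\theta_i$ is the quadratic form
$$(x_1,x_2)\mapsto\mu_i(x_1-z_i^*x_2)^2 .$$
Setting $z=0$ in (5.2) and summing over the peers gives
$$\Delta:=(K-1)W-\sum_jW_{-j}=\sum_i\frac{(z_i^*)^2}{2(B-s_i)}.\tag{5.3}$$
This is the deficit of the Clarke mechanism. Let $\nabla_i$ be the gradient in $\theta_i$, and let $D:=\sum_i\langle\theta_i,\nabla_i\rangle$. By homogeneity, $DW=W$ and $DW_{-j}=W_{-j}$.

**Proposition 5.1.** *For $K\ge6$ there are smooth functions $e_j$ and $Q$ on $\Theta^K$ with $\Delta=\sum_je_j+Q$ and the following properties.*

(i) *$e_j$ does not depend on $\theta_j$, and $e_j=O(1/K)$ and $De_j=O(1)$.*

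(ii) *$Q$ depends on the $r_i$ only through their differences.*

(iii) *For each $i$, the function $Q/(K-1)$ and its derivatives of order at most two in $\theta_i$ are bounded in absolute value by $\varepsilon:=C_0K^2\gamma^K$, for a constant $C_0$.*

*Proof.* Insert $z_i^*=(s_i/B)\sum_{k\ne i}s_k(r_i-r_k)$ into (5.3), and use
$$\frac1{B^2(B-s_i)}=\int_0^\infty e^{-y(B-s_i)}\int_0^yxe^{-xs_i}\,dx\,dy .$$
With $g_j:=e^{-ys_j}$, this gives
$$\Delta=\sum_T\int_0^\infty m_T(y)\prod_{j\notin T}g_j\,dy.$$
The sum runs over the at most $K^3$ triples $T=(i,k,l)$ with $k,l\ne i$, and
$$m_T(y):=\frac12s_i^2s_ks_l(r_i-r_k)(r_i-r_l)\prod_{j\in\{k,l\}}g_j\int_0^yxe^{-xs_i}\,dx .$$
The function $m_T$ involves only the peers in $T$. It and its $\theta$-derivatives of order at most two are bounded by $Cy^2(1+y)^2$.

Let $\bar g:=(e^{-y\underline s}+e^{-y\overline s})/2$, and define
$$Q:=\sum_T\int_0^\infty m_T\prod_{j\notin T}(g_j-\bar g)\,dy,$$
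$$e_j:=\sum_{T\not\ni j}\int_0^\infty m_T\,\bar g\int_0^1\prod_{l\notin T,\ l\ne j}(g_l-x\bar g)\,dx\,dy .$$
Integrating the $x$-derivative of $\prod_{l\notin T}(g_l-x\bar g)$ over $[0,1]$ shows that $\Delta=\sum_je_j+Q$. Part (ii), and the independence in (i), are clear from the formulas.

For $x\in[0,1]$ we have $|g_l-x\bar g|\le(1-x/2)e^{-y\underline s}$. Also $\bar g\le e^{-y\underline s}$. Hence $e_j$ and each of its first partial derivatives are bounded by
$$CK^3\int_0^\infty y^2(1+y)^3e^{-(K-3)\underline sy}\,dy\int_0^1\Big(1-\frac x2\Big)^{K-5}dx=O(1/K).$$
This proves (i).

Finally, $|g_j-\bar g|\le d(y)\le\gamma$. In each term of $Q$, differentiation in $\theta_i$ affects either $m_T$ or a single factor $g_i-\bar g$. So $Q$ and the derivatives in (iii) are bounded by
$$CK^3\gamma^{K-5}\int_0^\infty(1+y)^6d(y)\,dy=O(K^3\gamma^K).\qquad\square$$

For a large constant $M$, fixed in the proof below, put $\psi(t):=M\varepsilon(2/\underline s-t)^2$ and
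$$w:=W-\frac Q{K-1}+\sum_i\psi(t_i),\qquad w_j:=W_{-j}+e_j+\sum_{i\ne j}\psi(t_i).$$
Then $w_j$ does not depend on $\theta_j$, and (5.3) gives
$$(K-1)w=\sum_jw_j.\tag{5.4}$$

**Algorithm 5.1** (moment-matching scheme).

*Step 0.* From the reports, compute $\bar z_i:=\partial_{r_i}w$ and $\xi_i:=(-2\partial_{t_i}w-\bar z_i^2)^{1/2}$.

*Step 1.* Choose angles $\phi_i$ with $\sum_i\xi_i(\cos\phi_i,\sin\phi_i)=0$. Draw $\vartheta$ uniformly from $[0,2\pi]$, and set
$$z_i:=\bar z_i+\sqrt2\,\xi_i\cos(\vartheta+\phi_i).$$

*Step 2.* Peer $i$ pays
$$\pi_i:=\langle\theta_i,\nabla_iw\rangle-w-\Lambda_i,\qquad \Lambda_i:=\frac{Dw_i-Kw_i}{K-1}.$$

The polygon condition in Step 1 is familiar from the theory of joint mixability [27].

**Theorem 5.1.** *Under Assumption 5.1 and for $K\ge K_0$, Algorithm 5.1 is well defined and satisfies* (P1)–(P3) *on $\mathcal B$. Its loss is at most $CK^3\gamma^K$. A truthful peer has $v_i(z_i)-\pi_i\ge-C/K$ in every realization, and it strictly prefers joining the system to leaving it.*

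*Proof.* **The lottery.** We have $\bar z_i=z_i^*+O(\varepsilon)$ and
$$\xi_i^2=4M\varepsilon(2/\underline s-t_i)+O(\varepsilon),$$
where the implied constants do not depend on $M$. For large $M$, all $\xi_i^2$ therefore lie in $[3M\varepsilon/\underline s,\ 9M\varepsilon/\underline s]$. Each $\xi_i$ is then smaller than the sum of the others. So the $\xi_i$ are the side lengths of a closed polygon, and the angles in Step 1 exist.

Since $w$ depends on the $r_i$ only through their differences, $\sum_i\bar z_i=0$. Hence $\sum_iz_i=0$ in every realization. By (5.4),
$$\sum_i\pi_i=Dw-Kw-\sum_i\Lambda_i=0.$$
This proves (P2) and (P3).

**Convexity.** The Hessian form of $w$ in $\theta_i$ is at least
$$\mu_i(x_1-z_i^*x_2)^2+2M\varepsilon x_2^2-2\varepsilon(x_1^2+x_2^2).$$
Since $x_1^2\le2(x_1-z_i^*x_2)^2+2(z_i^*)^2x_2^2$, this is at least
$$(\mu_i-4\varepsilon)(x_1-z_i^*x_2)^2+\varepsilon\big(2M-2-4(z_i^*)^2\big)x_2^2 .$$
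The trades $z_i^*$ are uniformly bounded. We fix $M$ large enough for the previous step and for the last coefficient to be nonnegative, and then take $K$ large. Then $w$ is convex in each $\theta_i\in\Theta$.

**Truthfulness.** Fix the other reports. Let $\theta_i$ be the true parameter and $\theta_i'$ the reported one. Let $z_i^*$ and $z'$ be the corresponding efficient trades. The realized trade $z_i$ is within $O(\sqrt\varepsilon)$ of $z'$, and its moments are
$$\mathbb Ez_i=\partial_{r_i}w(\theta_i'),\qquad \mathbb Ez_i^2=-2\partial_{t_i}w(\theta_i').$$

Suppose first that $|z'-z_i^*|\le\rho/2$. For large $K$, (5.1) applies to every realization. The expected utility is then
$$w(\theta_i')+\langle\theta_i-\theta_i',\nabla_iw(\theta_i')\rangle+\Lambda_i\le w(\theta_i)+\Lambda_i .$$
Equality holds for the truthful report, and $\Lambda_i$ does not depend on the report.

Suppose next that $|z'-z_i^*|>\rho/2$. The payment is $-N_i(z')-\Lambda_i+O(K\varepsilon)$, and $v_i$ is uniformly Lipschitz on bounded sets. The expected utility is therefore
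$$v_i(z')+N_i(z')+\Lambda_i+O(\sqrt\varepsilon+K\varepsilon).$$
The function $v_i+N_i$ is concave, and it agrees with (5.2) within distance $\rho$ of $z_i^*$. Its value at $z'$ is thus at most $W(\theta_i)-\rho^2/(8\overline s)$. The truthful report yields $W(\theta_i)+\Lambda_i+O(K\varepsilon)$, which is larger when $K$ is large. This proves (P1).

**Loss and participation.** Under truthful reports,
$$\sum_iu_i=\sum_i\langle\theta_i,\nabla_iw\rangle=Dw=W+O(K\varepsilon),$$
which bounds the loss. Proposition 5.1(i) gives $\Lambda_i=-W_{-i}+O(1/K)$. The realized utility is therefore
$$w+\Lambda_i+O(\sqrt\varepsilon)=W-W_{-i}+O(1/K)\ge-C/K .$$
Leaving gives $-w^{\rm sym}$ on our scale, and $w^{\rm sym}$ is bounded away from zero on $\mathcal B$. $\square$

## 6. Lower Bounds

The lower bounds hold under weaker requirements than those met by the two schemes. Call a scheme *admissible* if it satisfies (P1), $\mathbb E\sum_iz_i\le0$ and $\mathbb E\sum_i\pi_i\ge0$. An admissible scheme may discard money, and that money counts toward its loss.

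**Theorem 6.1.** *Let $K\ge3$.*

(i) *If $\alpha<L$, every admissible scheme on $\mathcal S$ has loss at least $c/K$.*

(ii) *Every admissible scheme on $\mathcal B$ that always gives $u_i\ge0$ has loss at least $c/K$.*

(iii) *Under Assumption 5.1, every admissible scheme on $\mathcal B$ has loss at least $c\gamma^{2K}$.*

Part (ii) follows the reasoning of [18]; compare [22]. Parts (i) and (iii) are quantitative versions of the alternating-sum test of [26]. That test concerns efficient mechanisms. To apply it to inefficient and randomized ones, we first show that a small loss makes $u_i-W$ almost independent of the type of peer $i$.

*Proof.* Let the loss be $\epsilon$. We may assume that $\epsilon\le1$.

**A common estimate.** Consider a family of allowed types $(S^x)_{x\in[0,1]}$ such that
$$\|\nabla S^x(p)-\nabla S^{x'}(p)\|\le C|x-x'|(1+\|p\|)\qquad(p\ge0).\tag{6.1}$$
We identify profiles from this family with points $x\in[0,1]^K$. Put
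$$F_i:=u_i-W,\qquad \delta_i:=\big(\mathbb E\|p_{S_i}(z_i)-p^*\|^2\big)^{1/2}.$$
Admissibility and Proposition 3.1 give
$$\frac\alpha2\sum_i\delta_i^2\le\sum_i\mathbb E\big[S_i(p^*)+\langle p^*,z_i\rangle-v_i(z_i)\big]\le W-\sum_iu_i\le\epsilon.\tag{6.2}$$

Let $x$ and $x'$ differ only in coordinate $i$. Write $S,S'$ for the two types of peer $i$, and put $\varphi:=S'-S$. Fix $z$ and let $q:=p_S(z)$. Optimality gives $\langle\nabla S(q)+z,p-q\rangle\ge0$ for all $p\ge0$. Strong convexity of $S'$ therefore implies
$$v'(z)\ge v(z)+\varphi(q)-\frac{\|\nabla\varphi(q)\|^2}{2\alpha}.$$
Type $S'$ may report $S$, and $W(x')\le W(x)+\varphi(p^*)$. Hence
$$F_i(x')-F_i(x)\ge\mathbb E\Big[\varphi(q)-\varphi(p^*)-\frac{\|\nabla\varphi(q)\|^2}{2\alpha}\Big],$$
where $p^*$ and the lottery are those at $x$, and $q=p_S(z_i)$.

Both $p^*$ and $\delta_i$ are uniformly bounded. Using (6.1), and then exchanging $x$ and $x'$, we obtain
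$$|F_i(x')-F_i(x)|\le C|x_i'-x_i|\big(\delta_i(x)+\delta_i(x')\big)+C|x_i'-x_i|^2.\tag{6.3}$$

Let $\operatorname{av}$ denote the average over the grid $\{0,1/n,\dots,(n-1)/n\}^K$, where $n\ge3$. Let $o_i(x)$ be the oscillation of $F_i$ on the grid line through $x$ in direction $i$. Sum (6.3) along grid lines, and apply (6.2) and the Cauchy–Schwarz inequality. This yields
$$\sum_i\operatorname{av}o_i\le C\sum_i\operatorname{av}\delta_i+\frac{CK}n\le C\sqrt{K\epsilon}+\frac{CK}n.\tag{6.4}$$
We also record the identity
$$(K-1)W=-\sum_iF_i-\Big(W-\sum_iu_i\Big),\tag{6.5}$$
in which the last parenthesis lies in $[0,\epsilon]$.

**(i)** Put $\beta:=R/2$ and $A:=(1/\alpha-1/L)/(8\pi^2)$, and define
$$g(y):=\frac{R}{2L}\,y+\frac14\Big(\frac1\alpha+\frac1L\Big)y^2+\frac{A\beta^2}{K^2}\cos\frac{2\pi Ky}\beta .$$
Then $1/L\le g''\le1/\alpha$ and $g'(0)=R/(2L)$. Its conjugate $g^*$ is thus $\alpha$-strongly convex with $L$-Lipschitz derivative, and $-R/2\le(g^*)'(0)<0$. The types
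$$S^x(p):=g^*(p_1)-\beta xp_1+\frac\alpha2\sum_{l\ge2}p_l^2+g(\beta x)$$
belong to $\mathcal S$ and satisfy (6.1). For these types,
$$W(x)=\sum_ig(\beta x_i)-Kg\Big(\frac\beta K\sum_ix_i\Big).$$
So $W$ equals $-(A\beta^2/K)\cos(2\pi\sum_ix_i)$ plus a sum of functions that each involve at most two coordinates.

Define the test functional
$$\mathcal T(F):=\operatorname{av}\Big[F(x)\exp\Big(2\pi\sqrt{-1}\sum_jx_j\Big)\Big].$$
It annihilates every function that omits a coordinate. Therefore $|\mathcal T(W)|=A\beta^2/(2K)$ and $|\mathcal T(F_i)|\le\operatorname{av}o_i$. Apply $\mathcal T$ to (6.5), use (6.4), and let $n\to\infty$. We find
$$\frac{A\beta^2}3\le\epsilon+C\sqrt{K\epsilon},$$
and hence $\epsilon\ge c/K$.

**(ii)** Fix an interior point $(a,b,\ell,h)$ of $\mathcal B$, and take the types $(a,b,\ell+\beta x,h+\beta x)$. Choose $\beta>0$ so small that they lie in $\mathcal B$ and that $[r,r+\beta]\subset(\ell+\beta,h)$. Then (6.1) holds. Moreover, $W$ is given by the quadratic model with $s_i=s$ and $r_i=r+\beta x_i$.

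Each grid line in direction $i$ contains a point whose $i$th coordinate is within $1/n$ of the mean of the other coordinates. At that point, (5.2) gives $W-W_{-i}=O(n^{-2})$, while $u_i\ge0$. Since $W_{-i}$ is constant on the line,
$$u_i\ge W-W_{-i}-o_i-O(n^{-2})$$
on the whole line. Summing over $i$, and using (5.3) and $\sum_iu_i\le W$, we get
$$\Delta\le\sum_io_i+O(Kn^{-2}).$$
With $\bar x:=K^{-1}\sum_ix_i$, we have
$$\Delta=\frac{s\beta^2}{2(K-1)}\sum_i(x_i-\bar x)^2.$$
Its grid average tends to $s\beta^2/24$ as $n\to\infty$. By (6.4), $s\beta^2/24\le C\sqrt{K\epsilon}$, which proves (ii).

**(iii)** Choose two types in $\mathcal B$ with slopes $(\underline a,\underline b)$ and $(\overline a,\overline b)$, and with different values $r^0$ and $r^1$ of $r$. Join them by a segment in $\mathcal B$. This family satisfies (6.1). Subdividing each edge of $[0,1]^K$ and using (6.2) and (6.3) shows that $F_i$ changes by at most $C\sqrt\epsilon$ along every edge in direction $i$.

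Now let
$$\mathcal T(F):=2^{-K}\sum_{x\in\{0,1\}^K}(-1)^{\sum_jx_j}F(x).$$
Then (6.5) gives
$$(K-1)|\mathcal T(W)|\le\epsilon+CK\sqrt\epsilon.\tag{6.6}$$
At a vertex with $k$ ones we have $B=(K-k)\underline s+k\overline s$, and
$$W=\frac{\underline s\,\overline s\,(r^1-r^0)^2}2\cdot\frac{k(K-k)}B .$$
The function $k(K-k)/B$ differs from $-K^2\underline s\,\overline s/((\overline s-\underline s)^2B)$ by an affine function of $k$, which $\mathcal T$ annihilates. Since $1/B=\int_0^\infty\prod_je^{-ys_j}\,dy$,
$$\mathcal T(1/B)=\int_0^\infty d(y)^K\,dy\ge\frac{c\gamma^K}K .$$
The last inequality holds because $d$ is Lipschitz, so $d\ge(1-1/K)\gamma$ on an interval of length $c/K$. Thus $|\mathcal T(W)|\ge cK\gamma^K$, and (6.6) yields $\epsilon\ge c\gamma^{2K}$. $\square$

## 7. Conclusion

Theorems 4.1 and 6.1 show that, for large $K$, the optimal loss in Problem 3.1 is of order $1/K$, both on the storage model $\mathcal B$ and on the smooth class $\mathcal S$ with $\alpha<L$. On that class, dropping the symmetric guarantee does not change the order. On $\mathcal B$ under Assumption 5.1, dropping it makes the loss exponentially small, and Theorems 5.1 and 6.1 determine the exponent within a factor of two.

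We have not determined the exact exponent, or the optimal loss in Problem 3.2 on boxes that violate Assumption 5.1. We do not know whether deterministic schemes can attain our bounds. We have also treated the schemes as direct mechanisms that are computed exactly. Truncating the distributed computations, or letting peers tamper with them, would require a separate analysis.
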